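# Optimal Control Of Surface Shape: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Antil and Walker on controlling a graph through its mean curvature. Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded $C^{1,1}$ domain, with boundary data in $W^2_p(\Omega)$, $n<p<\infty$. The mean curvature operator is then a smooth diffeomorphism onto an open set $U\subset L^p(\Omega)$. If the ball of admissible controls lies in $U$, as it does for small data, an optimal control exists and satisfies the first order conditions. If also the target is in $L^p(\Omega)$ or $n\le6$, the second order sufficient condition yields quadratic growth. For $n=2$ and a target in $L^p(\Omega)$, that condition and standard hypotheses on the finite element spaces give errors of order $h$, in $W^1_2$ for the state and adjoint and in $L^2$ for the control. Two claims of the original preprint, solvability for arbitrary boundary data and a $W^1_\infty$ error rate, are shown to be false.

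## Introduction

Colloidal particles on an interface arrange themselves according to its curvature [8], so it is useful to be able to steer an interface toward a chosen shape. Antil and Walker [1, 2] posed this task as an optimal control problem. The purpose of this paper is to shorten its analysis.

Let $\Omega\subset\mathbb R^n$, $n\ge 2$, be a bounded $C^{1,1}$ domain and fix $n<p<\infty$. We write $\|\cdot\|_r$ and $\|\cdot\|_{k,r}$ for the norms of $L^r(\Omega)$ and $W^k_r(\Omega)$, and $(\cdot,\cdot)$ for the $L^2$ inner product. A ring over a space indicates zero trace. Given $v\in W^2_p(\Omega)$, $y_d\in L^2(\Omega)$ and $\alpha,\theta>0$, the problem is
$$
\inf\ \frac12\|y-y_d\|_2^2+\frac\alpha2\|u\|_2^2\quad\text{over } y-v\in\mathring W^1_\infty(\Omega),\quad u\in U_{ad}:=\{u:\|u\|_p\le\theta\},\tag{1}
$$
subject to
$$
-\operatorname{div}\frac{\nabla y}{\sqrt{1+|\nabla y|^2}}=u\quad\text{in }\Omega.\tag{2}
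$$
The operator in (2) degenerates for large gradients, and not every $u$ has a state. Let $U$ be the set of $u\in L^p(\Omega)$ that have a state in $W^2_p(\Omega)$. The main result of [1] has four parts, which we prove in the following form.

- **(a)** The set $U$ is open, the state is unique, and it depends smoothly on $u\in U$. If $v$ and $\theta$ are small, then $U_{ad}\subset U$. (Theorem 1.2 and Corollary 1.3; cf. [1, Theorems 1.7 and 1.10].)
- **(b)** If $U_{ad}\subset U$, an optimal control exists. (Theorem 2.1; cf. [1, Theorem 2.2].)
- **(c)** If $U_{ad}\subset U$, every local optimal control satisfies the first order system, with an adjoint state in $W^2_2(\Omega)$, or in $W^2_p(\Omega)$ when $y_d\in L^p(\Omega)$. (Theorem 2.2; cf. [1, Theorem 2.4 and Corollary 2.7].)
- **(d)** If in addition $y_d\in L^p(\Omega)$ or $n\le6$, the first and second order conditions imply quadratic growth. (Theorem 2.3; cf. [1, Corollary 2.10].)

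The inclusion $U_{ad}\subset U$ is assumed in [1, Definition 1.11], together with further smallness conditions that we do not need. The proof of (d) in [1] assumes $y_d\in L^p(\Omega)$; see [1, Lemma 2.14]. Section 3 also recovers the error estimates for the adjoint and the control in [1, Corollary 3.9], without the factor $|\log h|^4$, for $n=2$ and under the hypotheses stated there.

Two claims of [1] cannot be proved, because they are false. Theorem 1.7 there asserts that $0\in U$ for every $v$; see Remark 1.4. Whenever $0\in U$, our Theorem 1.2 gives its whole conclusion. The $W^1_\infty$ error rate for the state also fails; see Remark 3.3. All numbering and corrections refer to the preprint [1]. The abstract of the journal version [2] no longer announces error estimates.

The closest earlier work is [1] itself, from which we take the use of the implicit function theorem. There it is applied at $y=0$. It is supplemented by explicit remainder computations, a contraction argument, an approximation argument for equations with unbounded drift, and a chain of Lipschitz estimates for the $L^2$-$L^p$ norm discrepancy. We instead invert the linearized operator at every $y$, by the Fredholm alternative. This one lemma gives the state map, the regularity of the adjoint and the continuity of the Hessian. The intermediate value theorem then supplies the compactness needed for existence.

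The individual tools are standard. Strong solutions for small data were obtained by fixed point methods in [3], and near a minimal graph in [12]. Linearization about a non-flat smooth solution is used in [11]. Expressing the Hessian through the adjoint is common in control theory [5], and growth in $L^2$ neighborhoods despite a norm discrepancy is due to Casas and Tröltzsch [6]. The cellwise gradient bound in Section 3 is an idea of Johnson and Thomée [10].

## 1. The State Equation

### 1.1. The linearized operator

For $\xi\in\mathbb R^n$ let
$$
F(\xi)=\sqrt{1+|\xi|^2},\qquad G=DF,\qquad A=D^2F=\frac1F\Big(I-\frac{\xi\xi^T}{F^2}\Big).
$$
Then $F^{-3}I\le A\le I$. Set $X_r=W^2_r(\Omega)\cap\mathring W^1_r(\Omega)$ and $Y=v+X_p$, and recall that $W^2_p(\Omega)\subset\subset C^1(\overline\Omega)$. The only result we quote from elliptic theory is the following [7, Theorem 9.15 and Lemma 9.17].

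> **(E)** If $a$ is a continuous field of symmetric positive definite matrices on $\overline\Omega$ and $1<r<\infty$, then $w\mapsto a:D^2w$ is an isomorphism from $X_r$ onto $L^r(\Omega)$.

**Lemma 1.1** (linearization). *Let $2\le r\le p$. For every $y\in W^2_p(\Omega)$, the operator*
$$
L_yw:=-\operatorname{div}\big(A(\nabla y)\nabla w\big)
$$
*is an isomorphism from $X_r$ onto $L^r(\Omega)$. The map $y\mapsto L_y^{-1}$ is continuous in the operator norm.*

*Proof.* We have
$$
L_yw=-A(\nabla y):D^2w-b\cdot\nabla w,\qquad b_k=\sum_{i,j}F_{ijk}(\nabla y)\,\partial_{ij}y\in L^p(\Omega),\tag{3}
$$
where subscripts on $F$ denote derivatives. The first term is an isomorphism by (E). The second is compact, because $p>n$ gives $W^1_r(\Omega)\subset\subset L^s(\Omega)$ for $1/s=1/r-1/p$. If $L_yw=0$, then $\int_\Omega A(\nabla y)\nabla w\cdot\nabla w=0$, so $w=0$. By the Fredholm alternative, $L_y$ is invertible. Finally, $A(\nabla y)\in C(\overline\Omega)$ and $b\in L^p(\Omega)$ depend continuously on $y$, hence so do $L_y$ and its inverse. ∎

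### 1.2. $W^2_p(\Omega)$-Strong Solution

Define
$$
\mathcal N(y):=-\operatorname{div}G(\nabla y)=-A(\nabla y):D^2y,
$$
so that $U=\mathcal N(Y)$. The weak form of (2) is
$$
\int_\Omega G(\nabla y)\cdot\nabla w=(u,w)\quad\text{for all }w\in\mathring W^1_2(\Omega).\tag{4}
$$

**Theorem 1.2** (strong state). *For every $v\in W^2_p(\Omega)$, the set $U$ is open in $L^p(\Omega)$ and $\mathcal N:Y\to U$ is a $C^\infty$ diffeomorphism. Its inverse $\mathcal S$ satisfies $\mathcal S'(u)=L_{\mathcal S(u)}^{-1}$. For $u\in U$, the function $\mathcal S(u)$ is the only solution of (4) in $v+\mathring W^1_\infty(\Omega)$.*

*Proof.* By Taylor's formula, composition with a smooth function is a smooth map on $C(\overline\Omega)^n$. Thus $y\mapsto A(\nabla y)$ is smooth from $W^2_p(\Omega)$ to $C(\overline\Omega)^{n\times n}$. Multiplication $C(\overline\Omega)\times L^p(\Omega)\to L^p(\Omega)$ is bounded and bilinear, so $\mathcal N:W^2_p(\Omega)\to L^p(\Omega)$ is smooth. The product rule and (3) give $\mathcal N'(y)=L_y$. By Lemma 1.1 and the inverse function theorem, $\mathcal N$ is a local diffeomorphism at every point of $Y$.

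If $y_1,y_2\in v+\mathring W^1_\infty(\Omega)$ both solve (4), then
$$
\int_\Omega\big(G(\nabla y_1)-G(\nabla y_2)\big)\cdot\nabla(y_1-y_2)=0 .
$$
Since $F$ is strictly convex, $y_1=y_2$. In particular $\mathcal N$ is injective on $Y$. ∎

**Corollary 1.3** (small data). *There are $\rho,C>0$, depending only on $\Omega$ and $p$, such that $\|v\|_{2,p}+\|u\|_p<\rho$ implies $u\in U$ and $\|\mathcal S(u)\|_{2,p}\le C(\|v\|_{2,p}+\|u\|_p)$.*

*Proof.* The smooth map $(w,v,u)\mapsto\mathcal N(v+w)-u$ vanishes at the origin, where its derivative in $w\in X_p$ is $L_0=-\Delta$. The implicit function theorem gives a smooth solution $w(v,u)$ near the origin with $w(0,0)=0$. It is Lipschitz on a small ball. ∎

**Remark 1.4.** It can happen that $0\notin U$. The example is classical; see [9] for general nonexistence results. Let $\Omega=\{1<|x|<2\}$ and $v=2(2-|x|)$, and suppose that $y\in Y$ solves $\mathcal N(y)=0$. By uniqueness $y$ is radial, say $y=\psi(|x|)$. Then $t^{n-1}\psi'(t)/\sqrt{1+\psi'(t)^2}$ is a constant, whose modulus is at most $1$, as we see at $t=1$. Hence $|\psi'(t)|\le(t^2-1)^{-1/2}$ and
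$$
2=\psi(1)-\psi(2)\le\operatorname{arcosh}2<2,
$$
a contradiction. The proof of [1, Theorem 1.7] starts from $y=0$, which belongs to $Y$ only when $v$ has zero trace.

### 1.3. Weak continuity

The next lemma replaces the a priori estimate obtained in [1] by contraction.

**Lemma 1.5** ($\mathcal S$ weakly continuous). *Let $K\subset U$ be convex. If $u_k,u\in K$ and $u_k\rightharpoonup u$ in $L^p(\Omega)$, then $\mathcal S(u_k)\to\mathcal S(u)$ in $C^1(\overline\Omega)$.*

*Proof.* Let $y=\mathcal S(u)$. Every $\tilde y\in Y$ satisfies
$$
-A(\nabla y):D^2(\tilde y-y)=\mathcal N(\tilde y)-u+\big(A(\nabla\tilde y)-A(\nabla y)\big):D^2\tilde y .
$$
Apply (E) and absorb the last term. This gives $\epsilon_0,C>0$, depending on $y$, such that
$$
\|\tilde y-y\|_{C^1}\le\epsilon_0\quad\Longrightarrow\quad\|\tilde y\|_{2,p}\le C\big(1+\|\mathcal N(\tilde y)\|_p\big).\tag{5}
$$

Suppose that $\|\mathcal S(u_k)-y\|_{C^1}\ge\epsilon$ along a subsequence, where $0<\epsilon\le\epsilon_0$. The map $\mathcal S$ is continuous on the segment from $u$ to $u_k$. So this segment contains a point $\tilde u_k$ whose state $y_k$ satisfies $\|y_k-y\|_{C^1}=\epsilon$. Clearly $\tilde u_k\rightharpoonup u$. By (5), the $y_k$ are bounded in $W^2_p(\Omega)$, and a subsequence converges in $C^1(\overline\Omega)$. Its limit solves (4) with right-hand side $u$ and boundary values $v$, so it equals $y$. This contradicts $\|y_k-y\|_{C^1}=\epsilon$. ∎

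## 2. Optimality Conditions

From now on we make the following assumption, which holds for small $v$ and $\theta$ by Corollary 1.3.

**Assumption 1.** $U_{ad}\subset U$.

By Theorem 1.2, problem (1)–(2) amounts to minimizing over $U_{ad}$ the function
$$
\mathcal J(u)=\frac12\|\mathcal S(u)-y_d\|_2^2+\frac\alpha2\|u\|_2^2,
$$
which is smooth on $U$. A *local optimal control* is a minimizer over the intersection of $U_{ad}$ with some $L^p$ neighborhood of that control.

### 2.1. Existence Of An Optimal Control

**Theorem 2.1.** *Under Assumption 1, $\mathcal J$ attains its minimum over $U_{ad}$.*

*Proof.* A minimizing sequence has a subsequence that converges weakly in $L^p(\Omega)$ to some $\overline u\in U_{ad}$. Along it, the first term of $\mathcal J$ converges by Lemma 1.5. The second term is weakly lower semicontinuous. Hence $\overline u$ is a minimizer. ∎

### 2.2. First Order Necessary Conditions

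For $u\in U$ and $y=\mathcal S(u)$, define the adjoint state
$$
\varphi(u):=L_y^{-1}(y-y_d).\tag{6}
$$
By Lemma 1.1, $\varphi$ is a continuous map from $U$ to $X_2$. If $y_d\in L^p(\Omega)$, it is a continuous map from $U$ to $X_p$.

**Theorem 2.2.** *For every $u\in U$ we have $\mathcal J'(u)=\varphi(u)+\alpha u$. Under Assumption 1, a local optimal control $\overline u$, with $\overline y=\mathcal S(\overline u)$ and $\overline\varphi=\varphi(\overline u)$, therefore satisfies (2),*
$$
-\operatorname{div}\big(A(\nabla\overline y)\nabla\overline\varphi\big)=\overline y-y_d\ \text{ in }\Omega,\qquad\overline\varphi=0\ \text{ on }\partial\Omega,
$$
*and*
$$
(\overline\varphi+\alpha\overline u,\,u-\overline u)\ge0\quad\text{for all }u\in U_{ad}.\tag{7}
$$

*Proof.* Let $f\in L^p(\Omega)$ and $z=\mathcal S'(u)f=L_y^{-1}f$. Since $A$ is symmetric,
$$
(y-y_d,z)=(L_y\varphi,z)=(\varphi,L_yz)=(\varphi,f).
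$$
This gives the formula for $\mathcal J'$. Differentiating $\mathcal J$ at $\overline u$ along the segment toward $u$ gives (7). ∎

### 2.3. Second Order Sufficient Conditions

Let $\mathcal C(\overline u)$ be the cone of all $f\in L^p(\Omega)$ with $\overline u+tf\in U_{ad}$ for some $t>0$.

**Assumption 2.** The control $\overline u\in U_{ad}$ satisfies (7), and there is $\delta>0$ such that $\mathcal J''(\overline u)[f,f]\ge\delta\|f\|_2^2$ for all $f\in\mathcal C(\overline u)$.

**Theorem 2.3** (quadratic growth). *Let Assumptions 1 and 2 hold, and let $y_d\in L^p(\Omega)$ or $n\le6$. There is $\epsilon>0$ such that*
$$
\big(\mathcal J'(u)-\mathcal J'(\overline u),u-\overline u\big)\ge\frac\delta2\|u-\overline u\|_2^2,\qquad
\mathcal J(u)\ge\mathcal J(\overline u)+\frac\delta4\|u-\overline u\|_2^2\tag{8}
$$
*in each of the following cases:*

*(i) $u-\overline u\in\mathcal C(\overline u)$ and $\|u-\overline u\|_p\le\epsilon$;*

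*(ii) $u\in U_{ad}$ and $\|u-\overline u\|_2\le\epsilon$.*

Case (i) is [1, Corollary 2.10]. Both cases follow from a formula for the Hessian.

**Lemma 2.4** (Hessian). *Let $u\in U$, $y=\mathcal S(u)$, $f_i\in L^p(\Omega)$ and $z_i=L_y^{-1}f_i$ for $i=1,2$. Then*
$$
\mathcal J''(u)[f_1,f_2]=\alpha(f_1,f_2)+(z_1,z_2)-\int_\Omega D^3F(\nabla y)[\nabla z_1,\nabla z_2,\nabla\varphi(u)].\tag{9}
$$
*If $y_d\in L^p(\Omega)$ or $n\le6$, then $\mathcal J''$ is a continuous map from $U$ to the space of bounded bilinear forms on $L^2(\Omega)$.*

*Proof.* Both sides of (9) are symmetric, so we may take $f_1=f_2=f$ and $z_1=z_2=z$. With $\zeta=\mathcal S''(u)[f,f]\in X_p$, the chain rule gives
$$
\mathcal J''(u)[f,f]=\alpha\|f\|_2^2+\|z\|_2^2+(y-y_d,\zeta).
$$
Write (4) for the control $u+tf$ with the fixed test function $\varphi=\varphi(u)$, and differentiate twice at $t=0$:
$$
\int_\Omega A(\nabla y)\nabla\zeta\cdot\nabla\varphi+\int_\Omega D^3F(\nabla y)[\nabla z,\nabla z,\nabla\varphi]=0 .
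$$
The first integral equals $(y-y_d,\zeta)$ by (6). This proves (9).

The function $D^3F(\nabla y)\in C(\overline\Omega)$ and the operator $L_y^{-1}:L^2(\Omega)\to X_2$ depend continuously on $u$. If $y_d\in L^p(\Omega)$, so does $\nabla\varphi(u)\in C(\overline\Omega)^n$, and the last claim follows from Hölder's inequality with exponents $(2,2,\infty)$. If $n\le6$, use the exponents $(3,3,3)$ and the embedding $X_2\hookrightarrow W^1_3(\Omega)$. ∎

*Proof of Theorem 2.3.* (i) Put $f=u-\overline u$. For small $\epsilon$, the segment from $\overline u$ to $u$ lies in $U$, and Lemma 2.4 and Assumption 2 give
$$
\mathcal J''(\overline u+tf)[f,f]\ge\frac\delta2\|f\|_2^2\quad\text{for }0\le t\le1.
$$
Integrate this against $dt$ and against $(1-t)\,dt$. Since $(\mathcal J'(\overline u),f)\ge0$ by (7), we obtain (8).

(ii) Fix $q\in(n,p)$. Theorem 1.2, definition (6) and Lemma 2.4 apply with $q$ in place of $p$. By uniqueness, the resulting maps extend $\mathcal S$, $\varphi$ and $\mathcal J$. Thus $\mathcal J''$ is continuous at $\overline u$ with respect to the $L^q$ norm. On $U_{ad}$, Hölder's inequality gives
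$$
\|u-\overline u\|_q\le(2\theta)^{1-\sigma}\|u-\overline u\|_2^{\sigma}\quad\text{for some }\sigma\in(0,1).\tag{10}
$$
So the argument for (i) applies when $\|u-\overline u\|_2$ is small. ∎

This completes the proof of (a)–(d).

## 3. Discrete Control Problem

In this section $n=2$, $y_d\in L^p(\Omega)$, and Assumptions 1 and 2 hold. Let
$$
B=\{u\in U_{ad}:\|u-\overline u\|_2\le\epsilon\}.
$$
By (10) and continuity in $L^q(\Omega)$, we may fix $\epsilon$ so small that the following hold on $B$: the inequalities (8) are valid, $\mathcal S(u)$ and $\varphi(u)$ are bounded in $W^2_2(\Omega)\cap C^1(\overline\Omega)$, and $\mathcal J''(u)$ is bounded as a form on $L^2(\Omega)$. Constants below are independent of $h$ and of $u\in B$.

The mesh in [1] fills $\Omega$ with straight triangles, which a $C^{1,1}$ boundary does not allow. We assume only the standard properties that such a quasi-uniform mesh would provide; see [4] for elements with curved boundary cells.

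**Assumption 3.** For small $h>0$, the domain $\Omega$ is partitioned into cells $K$ with $|K|\ge ch^2$. The space $Y^h\subset W^1_\infty(\Omega)$ is finite dimensional, and $\mathring Y^h=Y^h\cap\mathring W^1_2(\Omega)$. A linear map $I_h:C(\overline\Omega)\to Y^h$ sends functions vanishing on $\partial\Omega$ into $\mathring Y^h$. Moreover,
$$
\|w-I_hw\|_{1,2}\le Ch\|w\|_{2,2},\qquad\|w-I_hw\|_\infty\le Ch\|w\|_{1,\infty},
$$
$$
\|\nabla w_h\|_{L^\infty(K)}\le C|K|^{-1}\|\nabla w_h\|_{L^1(K)}\quad\text{for }w_h\in Y^h.
$$

### 3.1. Discrete State Equation

The discrete state $y_h(u)\in I_hv+\mathring Y^h$ and the discrete adjoint $\varphi_h(u)\in\mathring Y^h$ are defined by
$$
\int_\Omega G(\nabla y_h)\cdot\nabla w=(u,w),\qquad\int_\Omega A(\nabla y_h)\nabla\varphi_h\cdot\nabla w=(y_h-y_d,w)\tag{11}
$$
for all $w\in\mathring Y^h$.

**Lemma 3.1** (state and adjoint errors). *For $u\in B$, the system (11) has a unique solution, and*
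$$
\|\mathcal S(u)-y_h(u)\|_{1,2}+\|\varphi(u)-\varphi_h(u)\|_{1,2}\le Ch.
$$

*Proof.* Write $y=\mathcal S(u)$ and $\varphi=\varphi(u)$. We treat the state first.

**1.** For $w\in I_hv+\mathring Y^h$ let
$$
E(w)=\int_\Omega F(\nabla w)-F(\nabla y)-G(\nabla y)\cdot\nabla(w-y).
$$
With $t=|\nabla(w-y)|$, the integrand lies between $c\min(t,t^2)$ and $t^2/2$. The upper bound follows from $A\le I$. The lower bound follows for $t\le1$ from the bound on $\nabla y$, and for $t\ge1$ from convexity along rays. So $E$ is coercive and strictly convex. By (4), its Euler–Lagrange equation is the first equation in (11). Hence $y_h$ exists and is unique.

Now take $t=|\nabla(y_h-y)|$. Since $I_hy\in I_hv+\mathring Y^h$,
$$
c\int_\Omega\min(t,t^2)\le E(y_h)\le E(I_hy)\le Ch^2.
$$
Because $t\le1+\min(t,t^2)$, each cell satisfies $\int_Kt\le|K|+Ch^2\le C|K|$. The inverse inequality gives $\|\nabla y_h\|_\infty\le C$. Thus $t$ is bounded, and $\|t\|_2\le Ch$. Poincaré's inequality for $y_h-I_hy$ then yields $\|y-y_h\|_{1,2}\le Ch$.

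**2.** The matrix $A(\nabla y_h)$ is now uniformly positive definite, so $\varphi_h$ exists and is unique. For $w=\varphi_h-I_h\varphi$, equations (6) and (11) give
$$
\int_\Omega A(\nabla y_h)\nabla w\cdot\nabla w=(y_h-y,w)+\int_\Omega\Big[\big(A(\nabla y)-A(\nabla y_h)\big)\nabla\varphi+A(\nabla y_h)\nabla(\varphi-I_h\varphi)\Big]\cdot\nabla w .
$$
Since $A$ is Lipschitz and $\nabla\varphi$ is bounded, the right-hand side is at most $Ch\|w\|_{1,2}$. Hence $\|w\|_{1,2}\le Ch$, and the triangle inequality finishes the proof. ∎

### 3.2. Discrete Optimal Control Problem

The discrete problem is to minimize $\mathcal J_h(u)=\frac12\|y_h(u)-y_d\|_2^2+\frac\alpha2\|u\|_2^2$ over $U^h_{ad}=U_{ad}\cap Y^h$. By the implicit function theorem, $y_h(u)$ is smooth near $B$. As in Theorem 2.2, $\mathcal J_h'(u)=\varphi_h(u)+\alpha u$. The discrete optimality condition is
$$
\big(\mathcal J_h'(\overline u_h),u_h-\overline u_h\big)\ge0\quad\text{for all }u_h\in U_{ad}^h.\tag{12}
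$$

**Theorem 3.2** (error estimate). *Let $n=2$, $y_d\in L^p(\Omega)$, and let Assumptions 1–3 hold. For small $h$, the discrete problem has a local solution in $B$. Every $\overline u_h\in B\cap Y^h$ that satisfies (12) obeys*
$$
\|\overline u-\overline u_h\|_2+\|\mathcal S(\overline u_h)-y_h(\overline u_h)\|_{1,2}+\|\varphi(\overline u_h)-\varphi_h(\overline u_h)\|_{1,2}\le Ch.
$$

*Proof.* We first construct a discrete competitor.

**1.** Let $g=\mathcal J'(\overline u)$. By (7), $\overline u$ minimizes $(g,\cdot)$ over an $L^p$ ball. The equality case of Hölder's inequality gives $\lambda\ge0$ with
$$
g=-\lambda|\overline u|^{p-2}\overline u,\qquad\text{that is,}\qquad\alpha\overline u+\lambda|\overline u|^{p-2}\overline u=-\overline\varphi.
$$
(This corrects the formula in [1, Corollary 2.8].) The function $s\mapsto\alpha s+\lambda|s|^{p-2}s$ has a Lipschitz inverse, so $\overline u\in W^1_\infty(\Omega)$.

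Let $\pi_h=(\|\overline u\|_p/\|I_h\overline u\|_p)\,I_h\overline u$, with $\pi_h=0$ if $\overline u=0$, and put $d=\pi_h-\overline u$. For small $h$ we have $\|d\|_\infty\le Ch$ and $\pi_h\in B\cap Y^h$. Since $\int_\Omega|\pi_h|^p=\int_\Omega|\overline u|^p$ and $p>2$, Taylor's formula gives $\big|\int_\Omega|\overline u|^{p-2}\overline u\,d\big|\le Ch^2$. Therefore
$$
|(g,d)|\le Ch^2.\tag{13}
$$

**2.** Suppose that $\overline u_h\in B\cap Y^h$ satisfies the inequality in (12) for the single choice $u_h=\pi_h$. Put $e=\overline u_h-\overline u$ and $\tilde g=\mathcal J'(\overline u_h)$. Using (8), then (7), then (12), we find
$$
\frac\delta2\|e\|_2^2\le(\tilde g,e)\le\big(\tilde g-\mathcal J_h'(\overline u_h),e-d\big)+(\tilde g-g,d)+(g,d).
$$
Lemma 3.1 gives $\|\tilde g-\mathcal J_h'(\overline u_h)\|_2\le Ch$, and the bound on $\mathcal J''$ gives $\|\tilde g-g\|_2\le C\|e\|_2$. With (13), the right-hand side is at most $Ch(\|e\|_2+h)$. Hence $\|e\|_2\le Ch$. The other two errors are bounded by Lemma 3.1.

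**3.** The set $B\cap Y^h$ is compact, convex and contains $\pi_h$. So $\mathcal J_h$ has a minimizer on it, and step 2 applies to that minimizer. Once $Ch<\epsilon$, the constraint $\|u-\overline u\|_2\le\epsilon$ is inactive there. The minimizer is then a local solution on $U_{ad}^h$. ∎

**Remark 3.3.** The bound $\|\nabla(y-y_h)\|_\infty\le Ch|\log h|^4$ in [1, Theorem 3.3 and Corollary 3.9] fails for general $v\in W^2_p(\Omega)$, however small. Let $\partial\Omega$ contain a segment of the $x_1$-axis around the origin, meshed there by straight linear elements. Take $v=\gamma|x_1|^{1+\beta}$, with $\gamma>0$ small and $1-1/p<\beta<1$. Then $v\in W^2_p(\Omega)$. On a boundary edge containing the origin, $\partial_1y=\partial_1v$ oscillates by at least $c\gamma h^\beta$, while $\partial_1y_h$ is constant. The error is therefore at least of order $h^\beta$, whatever the control.

## 4. Conclusion and future work

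The continuous theory rests on the invertibility of $L_y$ at every strong state. Smallness of the data is used only as one way to guarantee that each admissible control has such a state. We have not characterized the set $U$ in terms of $\Omega$ and $v$, nor determined the correct $W^1_\infty$ convergence rate. The discrete analysis is limited to $n=2$, where the energy error and the area of a cell both have order $h^2$.
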